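# Exact and efficient inference for elliptical symmetry from invariant co-ordinates

Claude

*Autonomous unpublished manuscript*

**Summary.** We construct randomized affine invariant tests of elliptical symmetry, with centre, shape and radial law all unknown. Their p-values are exactly uniform in finite samples under every elliptical distribution that gives no mass to hyperplanes. The sample is cut into blocks, and each block is expressed in its own invariant co-ordinates. The flag of subspaces spanned by the axes of a block is independent of those co-ordinates, and comparing the flags of different blocks eliminates the shape matrix.

In fixed dimension, exactness costs nothing to first order. Every test based on an asymptotically linear equivariant statistic with a continuous limit law has an asymptotically equivalent exact version. At densities with finite Fisher information, exact tests attain the local power envelope of affine invariant tests. A single exact test is consistent against all non-elliptical distributions without mass on hyperplanes. The construction also gives exact confidence regions for Fisher's discriminant subspace, of given dimension, in an unlabelled mixture of elliptical distributions with a common shape. It further gives a finite sample lower confidence bound for the number of co-ordinates that carry structure. Exactness and consistency need no moment conditions.

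*Keywords*: Affine invariance; Discriminant subspace; Distribution-free test; Elliptical symmetry; Invariant co-ordinate selection; Power envelope; Rotation test; Scatter matrix

## 1. Introduction

Under an elliptically symmetric distribution, all affine equivariant scatter matrices estimate the same shape. Invariant co-ordinate selection (ICS), developed by Tyler *et al.* (2009) from the work of Caussinus and Ruiz-Gazen (1993), exploits this by searching for structure along the eigenvectors of one scatter matrix relative to another. In the reply to the discussion of that paper, the authors put first among the open inferential problems that of deciding whether the sample roots are further apart than chance would make them. Among the discussants, Caussinus and Ruiz-Gazen asked how many co-ordinates are significant. Hallin asked which procedures are most powerful, and noted that freedom from the radial law is hard to achieve in finite samples.

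Many tests of elliptical symmetry are available. They include those of Beran (1979), Koltchinskii and Sakhanenko (2000), Manzotti *et al.* (2002), Schott (2002), Babić *et al.* (2021), Tang and Li (2024) and Wu *et al.* (2026). Tests based on ICS roots were studied by Wang (2008), and tests for the dimension of a signal subspace by Radojičić and Nordhausen (2020) and Nordhausen *et al.* (2022). With unknown centre and shape, these are calibrated by a limit law or by the bootstrap.

Exact tests are available when the symmetry group is known, as for spherical symmetry about a given point (Diks and Tong, 1999; Chiu and Bloem-Reddy, 2023; Huang and Sen, 2023). For elliptical symmetry the group depends on unknown parameters, and the affine invariant features of the sample have a law that depends on the radial distribution. There are two familiar ways around this.

The first is to keep only the directions of the observations from a known centre, or of differences of disjoint pairs. These have an angular Gaussian law whatever the radial distribution (Tyler, 1987b). This discards the dependence between radius and direction, which is what two differently weighted scatter matrices measure. The second is to maximize a p-value over the nuisance parameters (Berger and Boos, 1994; Dufour, 2006). This gives a conservative test and requires a global search over centres and shapes. We know of no earlier test of ellipticity that is both exact and asymptotically efficient.

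In this paper we show that exactness and efficiency can be had together. An invariant co-ordinate system consists of the co-ordinates of the data and a frame of axes. The law of the frame depends on the radial distribution, but the law of the *flag* of nested subspaces that it spans does not, and the flag is independent of the co-ordinates. A flag contains exactly the information in one rotation. Hence, if the sample is cut into blocks, the flags suffice to rotate the blocks back into a common orientation, and the null distribution of these rotations is known.

Section 2 states the hypothesis, in a form that also covers elliptical mixtures. Section 3 gives the exact tests. Their efficiency is established in Section 4, and their consistency, together with inference for Fisher's subspace, in Section 5. Section 6 treats ICS roots and other examples, and Section 7 discusses related methods and limitations. The proofs are collected in Appendix A.

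## 2. Elliptical models and scatter statistics

### 2.1. Signal subspaces

The following condition is in force throughout.

*Condition 1.* The observations $X_1,\dots,X_n\in\mathbb R^p$ are independent copies of a random vector $X$ whose distribution gives no mass to any hyperplane.

For $p\ge2$, an elliptical distribution satisfies this as soon as it has no atom at its centre.

Let $D$ be a subspace of $\mathbb R^p$ of dimension $q<p$, and put $r=p-q$. Choose an orthogonal matrix $R=(R_1\ R_2)$ such that the columns of $R_1$ span $D$, and write $W=R_1'X$ and $Y=R_2'X$. Let $O(r)$ be the orthogonal group. Integrals over it, and the word "uniform", refer to its Haar probability measure.

*Definition 1.* $D$ is a *signal subspace* if, for some vector $\mu$, some matrix $C$ and some non-singular matrix $A$,
$$
Y=\mu+CW+A\varepsilon,\qquad (W,Q\varepsilon)\sim(W,\varepsilon)\quad\text{for all }Q\in O(r).\tag{1}
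$$

This does not depend on the choice of $R$. For $D=\{0\}$ there is no $W$, and model (1) says that $X$ is elliptically symmetric.

For $q>0$, the main example is the mixture in theorem 4 of Tyler *et al.* (2009), with density
$$
\det(\Gamma)^{-1/2}\sum_{j=1}^k\alpha_j\,g_j\{(x-\mu_j)'\Gamma^{-1}(x-\mu_j)\}.\tag{2}
$$
Fisher's subspace $D=\operatorname{span}\{\Gamma^{-1}(\mu_j-\mu_k):j<k\}$ is a signal subspace if its dimension is below $p$. To see this, take $\varepsilon=R_0'(X-\mu_k)$, where the columns of $R_0$ are a $\Gamma$-orthonormal basis of the $\Gamma$-orthogonal complement of $D$. Rotating $\varepsilon$ with $W$ fixed preserves each component of the mixture.

### 2.2. Standardization

Take any affine equivariant location and scatter statistics $(\hat t,\hat\Sigma)$ for $(W,Y)$, with $\hat\Sigma$ almost surely positive definite, and put
$$
\hat C=\hat\Sigma_{YW}\hat\Sigma_{WW}^{-1},\qquad \hat\mu=\hat t_Y-\hat C\hat t_W,\qquad \hat V=\hat\Sigma_{YY}-\hat C\hat\Sigma_{WY}.
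$$
A transformation $Y\to a+JW+LY$, with $L$ non-singular, multiplies the residuals $Y_i-\hat\mu-\hat CW_i$ by $L$ and changes $\hat V$ to $L\hat VL'$. We write $\bar{\mathbf Z}$ for the standardized sample, which consists of the pairs
$$
\bigl(W_i,\ \hat V^{-1/2}(Y_i-\hat\mu-\hat CW_i)\bigr).
$$
For any sample $\mathbf Z$ of such pairs, $Q\mathbf Z$ denotes the result of multiplying every second member by $Q$.

We use published facts about two M-estimates; Dümbgen *et al.* (2015) give a survey.

(a) For $\nu>1$, the $t_\nu$ M-functional of location and scatter is affine equivariant. It is uniquely defined and weakly continuous at every distribution that gives each affine subspace of dimension $k<p$ a mass below $(\nu+k)/(\nu+p)$. At such distributions its sample version is $\sqrt n$-consistent (Kent and Tyler, 1991; Dudley *et al.*, 2009). In particular, it exists for $p+2$ or more points in general position.

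(b) Let $v_1,\dots,v_B\in\mathbb R^r$ with $B>r$, and suppose that any $r$ of them are linearly independent. Then
$$
\tilde\Gamma=\frac rB\sum_{b=1}^B\frac{v_bv_b'}{v_b'\tilde\Gamma^{-1}v_b},\qquad \det(\tilde\Gamma)=1,\tag{3}
$$
has a unique positive definite solution (Tyler, 1987a; Kent and Tyler, 1988). The solution depends only on the directions of the $v_b$, and it is linearly equivariant up to a scalar. As a functional of the distribution of directions, it is weakly continuous at the uniform distribution, where it equals $I$.

## 3. Flags of invariant co-ordinate systems

### 3.1. Co-ordinates and flags of a block

Divide the sample, without looking at it, into $B>r$ blocks of size $m\ge p+2$. Fewer than $m$ observations may be left over, and these are not used. Compute $(\hat\mu_b,\hat C_b,\hat V_b)$ from block $b$ alone. Let $H_1,\dots,H_B$ be independent and uniform on $O(r)$, independently of the data, and put
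$$
G_b=\hat V_b^{1/2}H_b,\qquad Z_{bi}=G_b^{-1}(Y_{bi}-\hat\mu_b-\hat C_bW_{bi}),\qquad \mathbf Z_b=\{(W_{bi},Z_{bi}):i\le m\}.\tag{4}
$$
We call $G_b$ the *frame* of the block. For $q=0$, $\mathbf Z_b$ has the law of the ICS co-ordinates of the block, with $\hat V_b$ as first scatter matrix, after a random rotation.

Every non-singular $G$ factors uniquely as $\operatorname{gs}(G)$ times an upper triangular matrix with positive diagonal, where $\operatorname{gs}(G)$ is orthogonal. This is Gram–Schmidt orthogonalization. The matrix $\operatorname{gs}(G)$ records the oriented flag of $G$, i.e. the spans of its first $1,2,\dots,r$ columns. For $Q$ orthogonal, $L$ non-singular and $c>0$,
$$
\operatorname{gs}(cQG)=Q\operatorname{gs}(G),\qquad \operatorname{gs}(LG)=\operatorname{gs}\{L\operatorname{gs}(G)\}.\tag{5}
$$

**Theorem 1.** Under condition 1 and model (1), there are independent uniform matrices $U_1,\dots,U_B\in O(r)$, independent of $(\mathbf Z_1,\dots,\mathbf Z_B)$, such that $\operatorname{gs}(G_b)=\operatorname{gs}(AU_b)$ for every $b$.

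The unknown law of $(W,\varepsilon)$ thus affects the co-ordinates but not the flags. The unknown $A$ affects the flags but not the co-ordinates, and it acts on all the flags in the same way.

### 3.2. Aligning the blocks

For frames $\mathbf G=(G_1,\dots,G_B)$, let $\tilde\Gamma(\mathbf G)$ be the solution of equation (3) for their first columns, and define
$$
O_b(\mathbf G)=\operatorname{gs}\{\tilde\Gamma(\mathbf G)^{-1/2}G_b\}.\tag{6}
$$
These rotations depend on the frames only through their flags. It is essential that $\tilde\Gamma$ is computed from the flags. An ordinary scatter estimate in equation (6) would bring the radial law back in.

Let $T$ be any real statistic of $B$ blocks that is unchanged when one rotation is applied to all of them. Draw $\mathbf U^1,\dots,\mathbf U^M$, each consisting of $B$ independent uniform elements of $O(r)$, and compute
$$
T_0=T\{O_1(\mathbf G)\mathbf Z_1,\dots,O_B(\mathbf G)\mathbf Z_B\},\qquad
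T_k=T\{O_1(\mathbf U^k)\mathbf Z_1,\dots,O_B(\mathbf U^k)\mathbf Z_B\}.
$$
With $\xi$ uniform on $(0,1)$ and all these draws independent, the p-value is
$$
\hat\pi=\frac{\#\{k\ge1:T_k>T_0\}+\xi\,[1+\#\{k\ge1:T_k=T_0\}]}{M+1}.\tag{7}
$$

**Theorem 2.** Under condition 1 and model (1), $\hat\pi$ is exactly uniform on $(0,1)$, for every such $T$ and all $m\ge p+2$, $B>r$ and $M\ge1$. Whether or not model (1) holds, the distribution of $\hat\pi$ is invariant under the transformations $Y\to a+JW+LY$ with $L$ non-singular.

Rejecting when $\hat\pi\le\alpha$ therefore gives a test of size exactly $\alpha$ at every null distribution. The reference rotations $O_b(\mathbf U^k)$ do not involve the data, so they can be tabulated once for each $r$ and $B$.

*Remark 1.* The proof of exactness needs only that each $\hat V_b$ is non-singular, and that the joint law of all the $(W_i,\varepsilon_i)$ is preserved when the errors of each block are rotated separately. The radii may thus be dependent and need not be identically distributed, and $\mu$ and $C$ may change between blocks.

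*Remark 2.* Any equivariant function of the flags can replace equation (3) in theorem 2, and three flags are enough. Let $\lambda_j$ be the line in which the span of the first $j$ columns of $G_1$ meets the span of the first $r-j+1$ columns of $G_2$. Write the first column of $G_3$ as $\sum_jv_j$ with $v_j\in\lambda_j$, and take $\tilde\Gamma\propto\sum_jv_jv_j'$. The construction is therefore available for $n\ge3(p+2)$.

## 4. Efficiency under local alternatives

Each block is standardized by its own estimates and is aligned with error. We show that neither matters to first order when $m$ and $B$ both grow, at whatever relative rate. The dimension is fixed in Sections 4–6.

### 4.1. Asymptotically linear statistics

Let $\mathcal H$ be a separable real Hilbert space on which $O(r)$ acts continuously by linear isometries $s\mapsto Q\cdot s$, with no non-zero invariant vector. Examples are $\mathbb R^r$, the symmetric matrices with trace zero, and spaces of functions with zero spherical means. For each $m$, let $S_m$ be an $\mathcal H$-valued statistic of $m$ pairs such that
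$$
S_m(Q\mathbf Z)=Q\cdot S_m(\mathbf Z).
$$
Let $\tau:\mathcal H\to\mathbb R$ be continuous and invariant. A conventional test rejects for large values of $\tau\{S_n(\bar{\mathbf Z})\}$, computed from the whole sample.

*Condition 2.* Model (1) holds. For samples of size $m\to\infty$ from $(W,\varepsilon)$, $\hat V$ tends in probability to a positive multiple of $I$, and
$$
S_m(\bar{\mathbf Z})=m^{-1/2}\sum_{i=1}^m\psi(W_i,\varepsilon_i)+o_P(1),\qquad E\psi=0,\quad 0<E\|\psi\|^2<\infty .
$$
If $\Xi$ is centred Gaussian with the covariance of $\psi$, then $\tau(\Xi)$ has a continuous distribution function $K$.

The exact counterpart of the conventional test uses
$$
T(\mathbf Z_1,\dots,\mathbf Z_B)=\tau\Bigl\{B^{-1/2}\sum_{b=1}^Bw_b\,S_m(\mathbf Z_b)\Bigr\},\qquad
w_b=\min\Bigl\{1,\ \frac{5\kappa\,(B/N_b)^{1/4}}{a_b}\Bigr\}.\tag{8}
$$
Here $a_b=\|S_m(\mathbf Z_b)\|$, $N_b$ is the number of blocks with norm at least $a_b$, and $\kappa$ is the $\lceil B/4\rceil$th largest norm. We put $w_b=1$ if $a_b=0$. The weights guard against a few wild blocks, so that no moments of $S_m$ are required.

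**Theorem 3.** Suppose that conditions 1 and 2 hold, and let $\hat\pi$ be the p-value (7) for statistic (8). If $m$, $B$ and $M$ all tend to infinity, then
$$
\hat\pi-\bigl(1-K[\tau\{S_n(\bar{\mathbf Z})\}]\bigr)\to0
$$
in probability. The same holds under every sequence of alternatives contiguous to the null distribution.

The exact test and the conventional test thus reach the same decision with probability tending to 1. This holds simultaneously at all null distributions that satisfy condition 2, and the exact test needs no estimate of $K$. The effect of the auxiliary randomization also vanishes in the limit. At null distributions where condition 2 fails, the exact test keeps its size.

### 4.2. The power envelope

We now compare exact tests with all affine invariant tests, regular or not. Let $q=0$ and $p\ge2$. Let $f_0$ be a spherical density with *finite Fisher information*, meaning that the family of its affine images is differentiable in quadratic mean at the identity map. The scores of this family are called the affine scores.

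A sequence of densities $f_n$ is *local with score $g$* if $g\in L^2(f_0)$ and
$$
\sqrt n\,(f_n^{1/2}-f_0^{1/2})\to\tfrac12\,g f_0^{1/2}\quad\text{in }L^2(\mathbb R^p).
$$
Let $\mathcal K$ be the orthogonal complement in $L^2(f_0)$ of the radial functions and the affine scores. Let $g^*$ be the projection of $g$ on $\mathcal K$. This is the part of the departure that cannot be imitated by changing the centre, shape or radial law.

Let $\Delta$ be a centred Gaussian process on $L^2(f_0)$ whose covariance is the inner product. For $0<\alpha<1$, define
$$
\beta(g^*)=\inf_{c\ge0}\{c\alpha+E(\Lambda-c)_+\},\qquad
\Lambda=\int\exp\{\Delta(g^*\circ Q)-\tfrac12\|g^*\|^2\}\,dQ.\tag{9}
$$
This is the Neyman–Pearson power at level $\alpha$, in the Gaussian shift experiment, against a uniformly rotated shift $g^*$.

**Theorem 4.** Let $f_0$ be a spherical density with finite Fisher information, and let $f_n$ be local with score $g$.

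(a) Suppose that the tests $\phi_n$ have affine invariant power functions, and that $\limsup E\phi_n\le\alpha$ along every local sequence of spherical densities. Then $\limsup E_{f_n}\phi_n\le\beta(g^*)$.

(b) There is a sequence of tests of the form (7), depending on $f_0$ and $g$, whose power at $f_n$ tends to $\beta(g^*)$.

The tests in part (b) have size exactly $\alpha$ at every elliptical distribution that satisfies condition 1, not only at $f_0$. Requiring exactness over the whole semiparametric model therefore does not lower the envelope.

## 5. Fixed alternatives and Fisher's subspace

For an omnibus test, standardize by the $t_2$ M-estimate and take
$$
S_m(\mathbf Z)=m^{-1/2}\sum_{i=1}^mh(W_i,Z_i),\qquad
h(w,z)(s,t)=e^{\mathrm is'w}\Bigl(e^{\mathrm it'z}-\int e^{\mathrm it'Qz}\,dQ\Bigr).\tag{10}
$$
Here $\mathcal H$ consists of the complex functions of $(s,t)\in\mathbb R^q\times\mathbb R^r$ that are square integrable for the standard normal distribution and have zero average over rotations of $t$. It is regarded as a real Hilbert space, and the group acts by rotating $t$. Let $\tau$ be the norm.

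Write $\hat\pi(D)$ for the resulting p-value for the hypothesis that $D$ is a signal subspace. The same blocks are used for all $D$, and the same auxiliary random variables for all $D$ of one dimension. Define
$$
\mathcal C_q=\{D:\dim(D)=q,\ \hat\pi(D)>\alpha\},\qquad \hat q=\min\{q<p:\mathcal C_q\ne\emptyset\}.
$$
Let $q_0$ be the least dimension of a signal subspace. Both $\hat q$ and $q_0$ are set equal to $p$ if the relevant set is empty. Suprema over $D$ are understood in outer probability.

**Theorem 5.** Suppose that condition 1 holds.

(a) For all $m\ge p+2$, $B>p$ and $M\ge1$, each signal subspace of dimension $q$ belongs to $\mathcal C_q$ with probability exactly $1-\alpha$. Consequently $\Pr(\hat q\le q_0)\ge1-\alpha$.

(b) Let $\mathcal D$ be a compact set of $q$-dimensional subspaces, none of which is a signal subspace. If $m$, $B$ and $M$ all tend to infinity, then $\sup_{D\in\mathcal D}\hat\pi(D)\to0$ in probability. In particular, the test of ellipticity is consistent against every non-elliptical distribution satisfying condition 1, and $\Pr(\hat q\ge q_0)\to1$.

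For the mixture (2), with Fisher's subspace of dimension $q<p$, $\mathcal C_q$ is an exact confidence region for that subspace. Neither the labels, the number of groups nor the functions $g_j$ need be known. No separation of groups or of ICS roots is required for coverage. The statistic $\hat q$ answers the question of how many co-ordinates are significant: it overstates $q_0$ with probability at most $\alpha$, and eventually it does not understate it.

## 6. Discussion and examples

### 6.1. Example 1: the significance of ICS roots

Let $q=0$ and $p\ge2$. Standardize by a first scatter statistic, and let $\hat V_2$ be a second. Take $\mathcal H$ to be the symmetric matrices with trace zero, let $\tau$ be the squared Frobenius norm, and put
$$
S_m(\mathbf Z)=\sqrt m\,\bigl\{p\,\hat V_2(\mathbf Z)/\operatorname{tr}\hat V_2(\mathbf Z)-I\bigr\}.\tag{11}
$$
The conventional statistic is then $n\sum_j(\hat\rho_j/\bar\rho-1)^2$, where the $\hat\rho_j$ are the ICS roots and $\bar\rho$ is their mean.

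Condition 2 holds if both scatter statistics are asymptotically linear and their shapes have different influence functions. Since the action on $\mathcal H$ is irreducible, $K$ is then a scaled $\chi^2$ law with $(p-1)(p+2)/2$ degrees of freedom, with a scale that depends on the radial distribution. The exact procedure averages the matrices (11) over the aligned blocks and examines the spread of the eigenvalues of the average. It is exact for any pair of scatter statistics. Under condition 2 it is asymptotically equivalent to the $\chi^2$ test with the correct scale.

### 6.2. Example 2: a $t$ distribution that splits into groups

Let $f_0(x)\propto(\nu+|x|^2)^{-k}$, where $\nu>1$ and $k=(\nu+p)/2$. Let $f_n$ be the density after adding an independent vector $n^{-1/4}\zeta$. Here $\zeta$ takes finitely many values and has mean zero and covariance matrix $\Theta$, so $f_n$ is a mixture of the form (2). Suppose that the trace-free part $\Theta_0$ of $\Theta$ is non-zero.

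The derivatives of $f_0$ up to third order are bounded by a multiple of $f_0$. Taylor's theorem therefore shows that $f_n$ is local with score $\operatorname{tr}(\Theta\nabla^2f_0)/(2f_0)$. Up to a radial function, this equals $2k(k+1)x'\Theta_0x/(\nu+|x|^2)^2$. The shape scores are quadratic forms divided by $\nu+|x|^2$, so
$$
g^*(x)=2k(k+1)\,u(|x|^2)\,x'\Theta_0x,\qquad u(s)=(\nu+s)^{-2}-c(\nu+s)^{-1},
$$
for a constant $c$ that does not depend on $\Theta$.

Now standardize by the $t_\nu$ maximum likelihood estimate, and let $\hat V_2$ be the one-step W-estimate with weight $(\nu+s)^{-2}$. Substituting a maximum likelihood estimate into a smooth average subtracts from the summand its projection on the scores. Statistic (11) therefore has influence function proportional to $u(|x|^2)(xx'-|x|^2I/p)$.

Choose $\lambda$ such that $\lambda\operatorname{tr}(\psi\Theta_0)=g^*$, and take
$$
\tau(S)=\int\exp\{\lambda\operatorname{tr}(SQ\Theta_0Q')\}\,dQ .
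$$
By theorem 3 and Le Cam's third lemma, the exact test attains $\beta(g^*)$. The function $\tau$ depends only on the eigenvalues of $S$. For these alternatives, then, one pair of scatter matrices is optimal whatever $\Theta$ is, which answers Hallin's question for this family. Local powers of asymptotic ICS tests against mixtures were computed earlier by Wang (2008).

### 6.3. Other examples

For skewness, $S_m$ may be $\sqrt m$ times a second location statistic of the standardized block, with $\mathcal H=\mathbb R^p$. Kankainen *et al.* (2007) used such comparisons to test normality. Tests based on spherical harmonics fit the same scheme, with $\mathcal H$ a sum of spaces of harmonics of positive degree. When $q>0$, the off-diagonal block of a second scatter matrix, between $Z$ and $W$, gives an ICS-based confidence region in place of the omnibus one. Theorem 2 applies to all of these, and theorem 3 applies whenever condition 2 holds.

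## 7. Concluding remarks

### 7.1. Relationship to rotation tests

When the shape is known, randomizing over the orthogonal group is classical; see for example Langsrud (2005). When it is unknown, the rotations that preserve the distribution cannot be carried out on the data. Theorem 1 shows that their effect on flags can nevertheless be simulated.

The geometric fact behind this is that $O(r)$ acts simply transitively on oriented flags. This is the Iwasawa decomposition, and the resulting family of laws on flags goes back to Furstenberg (1963). Its versions for lines and subspaces are the angular Gaussian laws of Tyler (1987b) and Chikuse (1990). What is added here is the use of the flags of blocks, conditionally on their invariant co-ordinates, as a replacement for the unknown group.

### 7.2. Other related methods

Inference from estimates computed in separate blocks was studied by Ibragimov and Müller (2010) and Canay *et al.* (2017). The latter randomize over a known group, such as sign changes, under which the estimates are approximately invariant. For $r=1$ our procedure reduces to sign changes of blocks, with exact invariance. The inversion in Section 5 follows the logic of Anderson and Rubin (1949), and the last step in the proof of theorem 3 is the argument of Hoeffding (1952).

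### 7.3. Summary and continuing research

Elliptical symmetry, and the more general model (1), can be tested exactly without knowing any of their parameters, with no first-order loss of power under the conditions of Section 4.

Several limitations remain. The tests are randomized, through the division into blocks and the auxiliary rotations. Exactness holds in every dimension, but the power results are asymptotic with $p$ fixed. We have not quantified the loss at a given $n$, determined the best block size or made a numerical study. The hypothesis tested is symmetry, which is stronger than equality of the population roots of one pair of scatter matrices. Finally, the bound $\hat q$ may be conservative, and computing it requires a search over subspaces for which we offer no algorithm.

## Appendix A: Proofs

### A.1. Proof of theorems 1 and 2

Let a superscript $\varepsilon$ mark quantities computed from $(W,\varepsilon)$ instead of $(W,Y)$. Equivariance gives $\hat V_b=A\hat V_b^\varepsilon A'$. Hence $\hat V_b^{1/2}=A(\hat V_b^\varepsilon)^{1/2}P_b$ for an orthogonal matrix $P_b$ that depends on the data. The matrices $H_b^\varepsilon=P_bH_b$ are again independent, uniform and independent of the data. Using them in equation (4) gives
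$$
G_b=AG_b^\varepsilon,\qquad \mathbf Z_b=\mathbf Z_b^\varepsilon.\tag{12}
$$
Put $U_b=\operatorname{gs}(G_b^\varepsilon)$. By equations (5), $\operatorname{gs}(G_b)=\operatorname{gs}(AU_b)$.

Fix $Q_1,\dots,Q_B\in O(r)$ and make the substitution
$$
(\varepsilon_{bi},H_b^\varepsilon)\to(Q_b\varepsilon_{bi},Q_bH_b^\varepsilon)\quad\text{for all }b,i.\tag{13}
$$
By model (1), this preserves the joint law of all the variables. It changes $(\hat V_b^\varepsilon)^{1/2}$ to $Q_b(\hat V_b^\varepsilon)^{1/2}Q_b'$, and so changes $G_b^\varepsilon$ to $Q_bG_b^\varepsilon$. The residuals are also multiplied by $Q_b$. Thus $\mathbf Z_b$ is unchanged and $U_b$ becomes $Q_bU_b$. The joint law of $(U_b,\mathbf Z_b)_{b\le B}$ is therefore that of $(Q_bU_b,\mathbf Z_b)_{b\le B}$. Averaging over independent uniform $Q_b$ proves theorem 1.

Given the data, the first columns of the frames have independent absolutely continuous directions. So $\tilde\Gamma$ exists almost surely. For non-singular $L$, put
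$$
N=\tilde\Gamma(L\mathbf G)^{-1/2}L\,\tilde\Gamma(\mathbf G)^{1/2}.
$$
Equivariance of $\tilde\Gamma$ gives $NN'\propto I$, so $N$ is a positive multiple of an orthogonal matrix $Q$. By equations (5),
$$
O_b(L\mathbf G)=\operatorname{gs}\{N\tilde\Gamma(\mathbf G)^{-1/2}G_b\}=Q\,O_b(\mathbf G),\tag{14}
$$
with the same $Q$ for every $b$.

The rotations (6) depend only on flags. Equations (12) and (14) therefore give $O_b(\mathbf G)=Q\,O_b(\mathbf U)$ for some common $Q$, where $\mathbf U=(U_1,\dots,U_B)$. As $T$ ignores a common rotation,
$$
T_0=T\{O_1(\mathbf U)\mathbf Z_1,\dots,O_B(\mathbf U)\mathbf Z_B\}.
$$
By theorem 1, $T_0,\dots,T_M$ are independent and identically distributed given the $\mathbf Z_b$. The p-value (7) is then uniform.

Neither equation (12) nor equation (14) used the symmetry of $\varepsilon$. Applied to an arbitrary transformation $Y\to a+JW+LY$, they give the invariance statement. ∎

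### A.2. Proof of theorem 3

By Section A.1 we may take $Y=\varepsilon$, so that $U_b=\operatorname{gs}(G_b)$. Put
$$
s_b=S_m(\mathbf Z_b),\qquad \ell_b=m^{-1/2}\sum_i\psi(W_{bi},\varepsilon_{bi}),\qquad \sigma^2=E\|\psi\|^2 .
$$
We record three preliminary facts.

(i) For every $x\in\mathcal H$, $\int Q\cdot x\,dQ=0$, because the integral is an invariant vector.

(ii) For each $Q$, $\psi(W,Q\varepsilon)=Q\cdot\psi(W,\varepsilon)$ almost surely. Indeed, both sides are influence functions of $S_m(Q\bar{\mathbf Z})$, and an influence function is unique.

(iii) As $m\to\infty$, $\ell_b$ converges in law to $\Xi$ with constant second moment $\sigma^2$. Hence $\|\ell_b\|^2$ is uniformly integrable.

*Step 1: a single block.* We have $H_b\cdot s_b=S_m(\bar{\mathbf Z}_b)=\ell_b+o_P(1)$. Since $\hat V_b$ tends to a multiple of $I$, $U_bH_b'\to I$ in probability. Tightness of $\ell_b$ and continuity of the action give
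$$
U_b\cdot s_b-\ell_b\to0\quad\text{in probability}.\tag{15}
$$
The blocks are identically distributed. So, for each $\eta>0$, the fraction of blocks in which this difference has norm above $\eta$ tends to 0 in probability.

*Step 2: the weights.* The $a_b$ are independent and converge in law to $\|\Xi\|$, whose distribution is continuous. Their empirical distribution function therefore converges uniformly, in probability, to that of $\|\Xi\|$.

Since $\Xi$ is Gaussian, $E\|\Xi\|^4\le3\sigma^4$. The Paley–Zygmund inequality gives
$$
\Pr(\|\Xi\|^2>\sigma^2/10)\ge0.27>\tfrac14 .
$$
Thus $\kappa=O_P(1)$, and $625\kappa^4\ge6.25\sigma^4$ with probability tending to 1.

By Markov's inequality, $x^4\Pr(\|\Xi\|\ge x)\le3\sigma^4$. For fixed $t$ it follows that $a_b^4N_b/B\le3\sigma^4+o_P(1)$, uniformly over the blocks with $a_b\le t$. With probability tending to 1, all these blocks have $w_b=1$. As $t$ is arbitrary, the fraction of blocks with $w_b<1$ tends to 0 in probability.

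The $j$th largest norm has $N_b\ge j$. So, for every set $\mathcal J$ of blocks,
$$
\frac1B\sum_{b\in\mathcal J}w_b^2a_b^2\le\frac{25\kappa^2}B\sum_{j=1}^{|\mathcal J|}(B/j)^{1/2}\le50\kappa^2\,(|\mathcal J|/B)^{1/2}.\tag{16}
$$
Put $d_b=w_bU_b\cdot s_b-\ell_b$. Outside a vanishing fraction of blocks, $\|d_b\|\le\eta$. On the exceptional blocks, apply inequality (16) and fact (iii). Since $\eta$ is arbitrary,
$$
B^{-1}\sum_b\|d_b\|^2\to0\quad\text{in probability}.\tag{17}
$$

*Step 3: summing over blocks.* Let $Q_1,\dots,Q_B$ be independent and uniform, independently of the data and the $H_b$. Given the $d_b$, the vectors $Q_b\cdot d_b$ are independent with mean zero, by fact (i). The conditional second moment of $B^{-1/2}\sum_bQ_b\cdot d_b$ is therefore the quantity in expression (17), and so
$$
B^{-1/2}\sum_bQ_b\cdot d_b=o_P(1).\tag{18}
$$
Substitution (13) leaves the weights unchanged and, by fact (ii), sends $d_b$ to $Q_b\cdot d_b$. Hence $B^{-1/2}\sum_bd_b$ has the same law as the sum (18), and it too is $o_P(1)$.

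For the first replicate we may take $Q_b=U_b^1U_b'$. Then $w_bU_b^1\cdot s_b=Q_b\cdot(\ell_b+d_b)$. We obtain
$$
\begin{aligned}
B^{-1/2}\sum_bw_bU_b\cdot s_b&=B^{-1/2}\sum_b\ell_b+o_P(1),\\
B^{-1/2}\sum_bw_bU_b^1\cdot s_b&=B^{-1/2}\sum_bQ_b\cdot\ell_b+o_P(1).
\end{aligned}\tag{19}
$$

*Step 4: the error of alignment.* Write $O_b=O_b(\mathbf U)$. The first columns of the $U_b$ are uniform on the sphere, so $\tilde\Gamma(\mathbf U)\to I$. Hence $\max_b\|O_b-U_b\|\to0$ in probability.

This error need not be of smaller order than $B^{-1/2}$, so we need cancellation between blocks. Let $P_1,\dots,P_B$ be further independent uniform matrices. Replacing $H_b$ by $H_bP_b'$ shows that $(\mathbf Z_b)_b$ has the law of $(P_b\mathbf Z_b)_b$, and these rotations do not alter the weights. By theorem 1, $\mathbf U$ is independent of the $\mathbf Z_b$. It follows that
$$
B^{-1/2}\sum_bw_b(O_b\cdot s_b-U_b\cdot s_b)\ \sim\ B^{-1/2}\sum_bw_b\{(O_bP_b)\cdot s_b-(U_bP_b)\cdot s_b\}.
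$$
Given $\mathbf U$ and the $\mathbf Z_b$, the terms on the right are independent with mean zero. The conditional second moment of the right-hand side is at most
$$
\frac1B\sum_bw_b^2\sup_{P\in O(r)}\|(O_bP)\cdot s_b-(U_bP)\cdot s_b\|^2.\tag{20}
$$

The laws of the $s_b$ are tight. Given $\eta>0$, choose a compact subset of $\mathcal H$ that contains $s_b$ with probability at least $1-\eta$ for all large $m$. The action is uniformly continuous on the orbit of this set, so the blocks with $s_b$ in the set contribute $o_P(1)$ to expression (20). By inequality (16), the others contribute at most $200\kappa^2\{\eta+o_P(1)\}^{1/2}$. Thus expression (20) tends to 0 in probability.

We may therefore replace $U_b$ by $O_b(\mathbf U)$ on the left of the first equation in (19). The same holds for $\mathbf U^1$ in the second, since $\mathbf U^1$ and $\mathbf U$ have the same joint law with the $\mathbf Z_b$.

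*Step 5: the p-value.* The pairs $(\ell_b,Q_b\cdot\ell_b)$ are independent and identically distributed. Their two members are uncorrelated, and each has the covariance of $\psi$. Fact (iii) gives Lindeberg's condition, and the fixed trace class covariance gives tightness in $\mathcal H$. So the two sums on the right of (19) converge jointly to independent copies of $\Xi$. Hence $(T_0,T_1)$ converges to a pair of independent variables with distribution function $K$.

Let $K_n$ be the conditional distribution function of $T_1$ given the $\mathbf Z_b$. Since $T_0$ and $T_1$ are conditionally independent with the same law,
$$
EK_n(t)\to K(t),\qquad EK_n(t)^2=\Pr(T_0\le t,\,T_1\le t)\to K(t)^2 .
$$
Thus $K_n\to K$ in probability, and uniformly because $K$ is continuous. As $M\to\infty$, the empirical distribution function of $T_1,\dots,T_M$ has the same limit. Consequently $\hat\pi=1-K(T_0)+o_P(1)$.

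The unused observations form a fraction below $1/B$ of the sample. Hence
$$
B^{-1/2}\sum_b\ell_b=n^{-1/2}\sum_{i\le n}\psi(W_i,\varepsilon_i)+o_P(1)=S_n(\bar{\mathbf Z})+o_P(1).
$$
Tightness and continuity of $\tau$ give $T_0=\tau\{S_n(\bar{\mathbf Z})\}+o_P(1)$, which proves the first assertion. The auxiliary variables have the same law under all alternatives, so the second assertion follows by contiguity. ∎

### A.3. Proof of theorem 4

We use local asymptotic normality and Le Cam's lemmas in their standard form (van der Vaart, 1998, chapters 6 and 7). Every $g\in L^2(f_0)$ with mean zero is the score of the local sequence $f_n\propto\{1+g/(2\sqrt n)\}^2f_0$, and this sequence is spherical if $g$ is radial.

By the Hellinger bound for products, the laws of $n$ observations from local sequences with scores $g$ and $\tilde g$ are asymptotically within total variation distance $\|g-\tilde g\|$. The corresponding bound for Gaussian shifts gives $|\beta(g)-\beta(\tilde g)|\le\|g-\tilde g\|$ on $\mathcal K$.

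Let $\mathcal S$ be the span of the functions $a(|x|)\,y(x/|x|)$, where $a$ is smooth with compact support in $(0,\infty)$ and $y$ is a spherical harmonic of positive degree. This space is dense in the orthogonal complement of the radial functions. Within that complement $\mathcal K$ is closed and of finite codimension, so $\mathcal S\cap\mathcal K$ is dense in $\mathcal K$.

Choose $g_k\in\mathcal S\cap\mathcal K$ with $\delta_k=\|g_k-g^*\|\to0$. The rotations of $g_k$ span a finite dimensional subspace of $\mathcal S\cap\mathcal K$. Let $h=(h_1,\dots,h_d)'$ be an orthonormal basis of it, and write $g_k=v'h$. Then $h(Qx)=Q\cdot h(x)$ for an orthogonal action on $\mathbb R^d$. This action has no non-zero invariant vector, because $\mathcal K$ contains no non-zero radial function.

*Part (a).* Write $g=g^*+g_{\rm rad}+g_{\rm aff}$, where $g_{\rm rad}$ is radial with mean zero and $g_{\rm aff}$ is an affine score. Affine maps act isometrically and strongly continuously on square roots of densities. A suitable affine map at distance $O(n^{-1/2})$ from the identity therefore turns $f_n$ into a local sequence with score $g^*+g_{\rm rad}$, without changing the power of $\phi_n$.

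Now replace this by a local sequence $\tilde f_n$ with score $g_k+g_{\rm rad}$. The power changes by at most $\delta_k+o(1)$. It is the same at every rotation of $\tilde f_n$.

Take as null hypothesis a spherical local sequence with score $g_{\rm rad}$, and put $\Delta_n=n^{-1/2}\sum_ih(X_i)$. Under this null, $\Delta_n$ has mean zero and tends to $N(0,I)$. Since $g_k$ is orthogonal to $g_{\rm rad}$, the likelihood ratio of the sample from $\tilde f_n\circ Q$ is
$$
\exp\{v'(Q\cdot\Delta_n)-\tfrac12|v|^2\}+o_P(1).
$$
Contiguity and the boundedness of $h$ give uniform integrability, so the remainder tends to 0 in $L^1$. Its $L^1$ norm does not depend on $Q$, by spherical symmetry.

Hence the likelihood ratio $\Lambda_n$ of the uniform mixture over $Q$ is uniformly integrable and converges in law to the variable $\Lambda$ of equation (9) for $g_k$. For every $c\ge0$, the power at the mixture is at most
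$$
cE\phi_n+E(\Lambda_n-c)_++o(1),
$$
with expectations under the null. The upper limit of the power at $f_n$ is thus at most $\beta(g_k)+\delta_k\le\beta(g^*)+2\delta_k$. Letting $k\to\infty$ proves part (a).

*Part (b).* If $g^*=0$ then $\beta(g^*)=\alpha$, and a constant $T$ will do. Otherwise we may assume that $g_k\ne0$.

Standardize by the $t_2$ M-estimate, with its scatter multiplied by the constant that makes the limit at $f_0$ equal to $I$. Take
$$
S_m(\mathbf Z)=m^{-1/2}\sum_ih(Z_i),\qquad \tau(s)=\int\exp\{v'(Q\cdot s)\}\,dQ .
$$
For an affine map $\theta$ near the identity, $h(\theta x)$ has derivatives in $\theta$ that are bounded uniformly in $x$, because $h$ is smooth with compact support. The mean of the first derivative at the identity is the derivative of $Eh(\theta X)$. By differentiability in quadratic mean, this is the covariance of $h$ with the affine scores, which is zero.

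A Taylor expansion and the $\sqrt m$-consistency of the standardization now give condition 2 with $\psi=h$. The law of $\tau(\Xi)$ is continuous because $\tau$ is analytic and non-constant and $\Xi\sim N(0,I)$.

Let $m$, $B$ and $M$ tend to infinity. By theorem 3, the exact test has the same limiting power as the test that rejects for large $\tau(\Delta_n)$. Under $f_n$, Le Cam's third lemma shows that $\Delta_n$ tends to a normal law with covariance $I$ and mean $E_{f_0}(hg)=E_{f_0}(hg^*)$. This mean is within $\delta_k$ of $v$. At mean $v$, the test based on $\tau$ has power $\beta(g_k)$, by its invariance and the Neyman–Pearson lemma. The limiting power is therefore at least $\beta(g^*)-2\delta_k$.

Finally, let $k$ tend to infinity sufficiently slowly with $n$. Each test in the resulting sequence is exact by theorem 2, and the lower limit of the power is at least $\beta(g^*)$. Part (a) gives the matching upper limit. ∎

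### A.4. Proof of theorem 5

Part (a) follows from theorem 2. For the statement on $\hat q$, apply it to a signal subspace of dimension $q_0$ when $q_0<p$.

For part (b), let $\mathcal R$ be the compact set of orthogonal matrices $R$ whose first $q$ columns span a member of $\mathcal D$. For $R\in\mathcal R$, standardize $(W,Y)$ by the population $t_2$ functional. Let $V(R)$ be the residual scatter matrix and $Z$ the standardized residual, and put $\delta(R)=Eh(W,Z)$. Both $V(R)$ and $\delta(R)$ are continuous in $R$.

If $\delta(R)=0$, the characteristic function of $(W,Z)$ equals its average over rotations of the second argument. Then $(W,QZ)\sim(W,Z)$ for all $Q$, so model (1) holds, contrary to assumption. By compactness,
$$
\inf_{R\in\mathcal R}\|\delta(R)\|>0 .
$$

Since $m\to\infty$, there is a sequence $\eta_n\to0$ with the following property. Call a block *good* if its empirical distribution of $X$ is within Prohorov distance $\eta_n$ of the true distribution. Then the fraction of good blocks tends to 1 in probability.

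The $t_2$ functional is weakly continuous and equivariant, and $h$ is continuous with $\|h\|\le1$. Uniformly over good blocks and over $R\in\mathcal R$, we therefore have
$$
\hat V_b=V(R)+o(1),\qquad m^{-1/2}S_m(\mathbf Z_b)=H_b'\cdot\delta(R)+o(1).\tag{21}
$$
It follows that $\kappa/\sqrt m=\|\delta(R)\|+o_P(1)$. With probability tending to 1, every good block then has $w_b=1$ for all $R$. The other blocks contribute at most their fraction to any average of the vectors $m^{-1/2}w_bS_m(\mathbf Z_b)$ or their rotations.

By equations (21), on good blocks the first column of $V(R)^{-1/2}G_b$ is uniformly close to that of $H_b$. The empirical distribution of the directions of these columns thus tends weakly to the uniform distribution, in probability and uniformly in $R$. By fact (b) of Section 2.2,
$$
\tilde\Gamma(\mathbf G)=V(R)/\det\{V(R)\}^{1/r}+o_P(1).
$$
Hence $O_b(\mathbf G)=H_b+o_P(1)$ on good blocks, again uniformly. The action is uniformly continuous on the orbit of the compact set $\delta(\mathcal R)$, and so
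$$
\sup_{R\in\mathcal R}\bigl|(Bm)^{-1/2}T_0-\|\delta(R)\|\bigr|\to0\quad\text{in probability}.
$$

For a replicate, $\max_b\|O_b(\mathbf U^k)-U_b^k\|\to0$ in probability. Uniformly in $R$,
$$
(Bm)^{-1/2}T_k=\Bigl\|B^{-1}\sum_b(U_b^kH_b')\cdot\delta(R)\Bigr\|+o_P(1).
$$
The matrices $U_b^kH_b'$ are independent and uniform. For each $R$, the norm on the right has mean square at most $1/B$. It is a 1-Lipschitz function of $\delta(R)$, so a finite net for $\delta(\mathcal R)$ shows that it tends to 0 uniformly.

Let $\mathcal E_k$ be the event that $T_k\ge T_0$ for some $D\in\mathcal D$. We have shown that $\Pr(\mathcal E_k)\to0$, and this probability does not depend on $k$. Therefore
$$
E\sup_{D\in\mathcal D}\hat\pi(D)\le\frac1{M+1}+\Pr(\mathcal E_1)\to0 .
$$
Consistency of the test of ellipticity is the case $q=0$. For each $q<q_0$, the set of all $q$-dimensional subspaces is compact and contains no signal subspace. Hence $\Pr(\hat q\ge q_0)\to1$. ∎
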